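\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}

\title{Nearly optimal oracle complexity for strongly convex problems\\ with many non-polyhedral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a known strongly convex function over the intersection of $m$ closed convex sets that satisfy Slater's condition and can be examined only one at a time. We determine, up to powers of $\log m$, how many oracle calls the best randomized method needs, uniformly in the dimension. For arbitrary sets accessed through projections the answer is $mT^{2/3}+\sqrt m\,T$ with $T=\Lambda/\sqrt\eps$, where $\Lambda$ is the Slater bound on the multipliers and $\eps$ bounds the squared error. Methods that sample the sets uniformly, such as the random Dykstra algorithm and its accelerated variant, need order $mT$ projections. For smooth inequality constraints with condition number $\kappa\ge1$, the same formula holds with $T=\sqrt\kappa\log(1/\eps)$ and an additional term $m\log(1/\eps)$. Thus Slater's condition alone gives linear convergence, and each digit eventually costs $\cO((m+\sqrt{m\kappa})\log m)$ evaluations of single constraints. Up to the logarithm, this is the cost of minimizing an unconstrained average of $m$ functions. The same rate is attained with projections only, and is again nearly optimal, when the sets have bounded curvature and a ball inside their intersection is known, after an initial phase whose length does not depend on $\eps$. The upper bounds come from an accelerated dual coordinate method that needs no quadratic growth of the dual and no strict complementarity. Each of its iterations solves a convex problem built from $m$ stored cuts, and this arithmetic is not counted. The lower bounds hold in sufficiently large dimension.
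\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:main}
g^*=\min_{x\in\R^n}\ g(x)\quad\text{s.t.}\quad x\in X:=\bigcap_{i=1}^m X_i,
\end{equation}
where $g:\R^n\to\R$ is $1$-strongly convex and the sets $X_i$ are closed and convex, but not necessarily polyhedral. The number of sets is large, and an algorithm learns about them one at a time, by projecting onto a single set or by evaluating a single constraint. The basic instance is the best approximation problem
\begin{equation}\label{eq:bap}
\min_{x\in\R^n}\ \tfrac12\norm{x-v}^2\quad\text{s.t.}\quad x\in\bigcap_{i=1}^m X_i,
\end{equation}
which must be solved at every step of a projected gradient method over $X$. Quadratically constrained programs with a strongly convex objective are another instance. We ask how many accesses to individual sets are needed to solve \eqref{eq:main} under Slater's condition, with bounds that do not depend on $n$. In particular, we ask what the best linear rate is when one is possible.

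The classical method for \eqref{eq:bap} is the Dykstra algorithm \cite{BD}, which is coordinate descent on the dual. It converges linearly for polyhedral sets \cite{DH}. Necoara and Fercoq \cite{NF} studied random and accelerated versions, and aimed to prove linear convergence for all convex sets under Slater's condition through quadratic growth of the dual. They later retracted this claim, since it has a counterexample \cite{NFerr}. Wang and Pong \cite{WP} obtained linear convergence for cone reducible sets under an additional strict complementarity condition, and showed that it can fail without that condition. For general sets, accelerated coordinate descent \cite{FR} gives the sublinear bound of $\cO(m\Lambda/\sqrt\eps)$ projections, where $\Lambda$ bounds the sum of the norms of the multipliers.

When $X_i=\{x:c_i(x)\le0\}$ with smooth $c_i$, one can linearize all the constraints at every iteration and solve the resulting model \cite[Section 2.3]{Nes04}, \cite{ZL}. This converges linearly, at a cost of $\cO(m\sqrt\kappa)$ constraint evaluations per digit, where $\kappa$ is the condition number of the Lagrangian. For an \emph{average} of $m$ smooth functions, randomization reduces the cost per digit to $\cO(m+\sqrt{m\kappa})$ \cite{AZ,LZ}, which is essentially optimal \cite{WS}. Constraints behave like a \emph{maximum}, whose weights are unknown and may change abruptly. The closest results for a maximum are due to Carmon, Jambulapati, Jin and Sidford. For Lipschitz functions that are $\cO(1/\eps)$-smooth, they use $\widetilde\cO(m\eps^{-2/3}+\sqrt m\,\eps^{-1})$ evaluations \cite{CJJS21}. For Lipschitz functions that are $1$-smooth, they use $\widetilde\cO(m\eps^{-1/3}+\eps^{-2})$ evaluations \cite{CJJS24}. The first terms match lower bounds for gradient oracles proved in \cite{CJJS21}. However, the second bound is optimal only for large $m$, and neither method has a linear rate.

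In this paper we prove upper and lower bounds that agree up to powers of $\log m$. The classes of problems are defined in Section~\ref{sec:prelim}. Our contributions are the following.

\begin{enumerate}
\item[$(i)$] For smooth convex constraints satisfying Slater's condition, we give a random accelerated dual coordinate method that reduces the error by a factor $e^{-J}$ with
\[
\cO\Big(\big(mJ+m(\kappa J^2\log m)^{1/3}+\sqrt{m\kappa}\,J\big)\log m\Big)
\]
constraint evaluations in expectation (Corollary~\ref{cor:S}). The middle term is sublinear in $J$. Hence the asymptotic cost per digit is that of an unconstrained finite sum, up to a factor $\log m$. The same method minimizes a maximum of $m$ smooth convex functions with $\widetilde\cO(m\eps^{-1/3}+\sqrt{m/\eps})$ evaluations (Corollary~\ref{cor:max}).

\item[$(ii)$] Using only projections, we solve \eqref{eq:main} for arbitrary convex sets satisfying Slater's condition with $\widetilde\cO(mT^{2/3}+\sqrt m\,T)$ oracle calls, where $T=\Lambda/\sqrt\eps$ (Theorem~\ref{th:P}). If the sets have bounded curvature and a ball in $X$ is known, we obtain the linear rate of $(i)$ after an initial phase of explicit polynomial length (Theorem~\ref{th:R}).

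\item[$(iii)$] In sufficiently large dimension, no randomized algorithm improves these bounds for \eqref{eq:main} by more than a factor $\cO(\log^2m)$, even on \eqref{eq:bap} (Theorem~\ref{th:lower}). For sets of bounded curvature this concerns the cost after the initial phase. Moreover, every method that samples the sets uniformly needs $\Omega(mT)$ projections on general sets.
\end{enumerate}

Two observations drive the upper bounds. First, the constraints can be sampled according to the multipliers of a smoothed polyhedral model. This works on any ball on which the \emph{linearization errors} are small, however much the multipliers vary on that ball. The resulting inequality takes the place of quadratic growth. Second, if the smoothing parameter decreases exactly at the rate of the accelerated method, then the proximal steps leave such a ball only a bounded number of times over the whole infinite run.

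Several ingredients are borrowed. The softmax is from \cite{Nes05}, and its minimization over small balls is from \cite{CJJS21,CJJS24}. The update of one cut is that of \cite{SSZ,Mai}, and the joint optimization over stored cuts is related to \cite{Pang}. The outer loop is an inexact accelerated proximal point method \cite{MS,LMH}, with decreasing smoothing as in \cite{TFC}. The lower bounds use randomly rotated chains, as in \cite{WS,CJJS21}. Up to logarithmic factors, Theorem~\ref{th:P} can also be derived by smoothing from \cite{CJJS21}. What is new for general sets is the matching lower bound for projections and the separation from uniform sampling.

Our results count oracle calls. The algorithms use bounds on the problem constants and solve their model problems exactly. We claim no new upper bound for the Dykstra algorithm itself, and we do not close the remaining powers of $\log m$.

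\medskip
\noindent\textit{Notation.} We write $\Pi_X$ for the projection onto $X$, $B(z,r)$ for the closed Euclidean ball, $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\R^n$. We always have $m\ge2$, logarithms are natural, $\cO$ and $\Omega$ hide absolute constants, and $\widetilde\cO$ also hides logarithmic factors. We abbreviate
\[
\cN(T)=m\,(T^2\log m)^{1/3}+\sqrt m\,T.
\]

\section{Preliminaries}\label{sec:prelim}

The function $g$ is known to the algorithm, and it need not be smooth. We denote the solution of \eqref{eq:main} by $x^*$, and call $x$ an \emph{$\eps$-solution} if $\frac12\norm{x-x^*}^2\le\eps$. An oracle call consists of an index $i$ and a point $x$.

\begin{definition}[Problem classes]
We consider three classes.
\begin{itemize}
\item[(P)] The sets $X_i$ are arbitrary closed convex sets, and the oracle returns $\Pi_{X_i}(x)$. We put $c_i=\dist(\cdot,X_i)$.
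\item[(R)] This is the subclass of (P) in which every $X_i$ is a union of closed balls of a given radius $\rho>0$. We then say that the sets have bounded curvature.
\item[(S)] Here $X_i=\{x:c_i(x)\le0\}$ with $c_i$ convex and $L_c$-smooth, and the oracle returns $c_i(x)$ and $\nabla c_i(x)$.
\end{itemize}
\end{definition}

Halfspaces, balls and solid ellipsoids can be used in both (R) and (S).

\begin{definition}[Slater's condition]
Slater's condition holds with constant $\Lambda>0$ if there are $\bar x$ and $r>0$ with $g(\bar x)-g^*\le\Lambda r$ such that $B(\bar x,r)\subseteq X$ in the classes (P) and (R), and $c_i(\bar x)\le-r$ for all $i$ in the class (S).
\end{definition}

The condition number is $\kappa=\Lambda/\rho$ in (R) and $\kappa=\Lambda L_c$ in (S). We assume $\kappa\ge1$, which can be arranged by increasing $\Lambda$. We use the classical penalty function
\begin{equation}\label{eq:pen}
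f(x)=g(x)+\Lambda\max\{0,c_1(x),\dots,c_m(x)\}.
\end{equation}

\begin{lemma}\label{lem:pen}
Under Slater's condition with constant $\Lambda$, we have $f(x)\ge g^*+\frac12\norm{x-x^*}^2$ for all $x$.
\end{lemma}

\begin{proof}
Let $t=\max\{0,c_1(x),\dots,c_m(x)\}$. The point $x'=(rx+t\bar x)/(r+t)$ is feasible. In the class (S) this follows from the convexity of $c_i$. In the class (P), for $t>0$, it is a convex combination of $\Pi_{X_i}(x)$ and $\bar x+\frac rt(x-\Pi_{X_i}(x))\in B(\bar x,r)$. Hence $(r+t)g^*\le rg(x)+tg(\bar x)$, which gives $g^*\le g(x)+\Lambda t=f(x)$. So $x^*$ minimizes the $1$-strongly convex function $f$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:S} and Theorem~\ref{th:P} use Slater's condition only through Lemma~\ref{lem:pen}. In the class (P), suppose that there are normal vectors $y_i^*$ to $X_i$ at $x^*$ with $-\sum_iy_i^*\in\partial g(x^*)$. Since $\ip{y_i^*}{x-x^*}\le\norm{y_i^*}\dist(x,X_i)$, the conclusion of the lemma holds for every $\Lambda\ge\sum_i\norm{y_i^*}$. This covers the relative interior condition and the linear regularity condition considered in \cite{NF}.
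\end{remark}

\section{Dual formulation and properties}\label{sec:dual}

In Sections~\ref{sec:dual}--\ref{sec:acc} we study the more general problem
\begin{equation}\label{eq:minimax}
f^*=\min_{x\in\R^n}\ f(x),\qquad f(x)=g(x)+\max_{i\in[m]}f_i(x),
\end{equation}
where every $f_i$ is convex and $L$-smooth, $L>0$. Its solution is again denoted by $x^*$. An \emph{evaluation} returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$.

\subsection{Smoothing and the local dual problem}

For $\tau>0$ let
\[
S_\tau(a)=\tau\log\sum_{i=1}^me^{a_i/\tau},\qquad f_\tau(x)=g(x)+S_\tau(f_1(x),\dots,f_m(x)).
\]
The function $S_\tau$ is convex and nondecreasing in each argument, and $f\le f_\tau\le f+\tau\log m$. The following inequality shows that a step towards $x^*$ pays exactly for a proportional decrease of $\tau$.

\begin{lemma}\label{lem:homotopy}
For all $x\in\R^n$ and $\alpha\in(0,1)$,
\[
f_{(1-\alpha)\tau}\big((1-\alpha)x+\alpha x^*\big)\le(1-\alpha)f_\tau(x)+\alpha f^*-\tfrac{\alpha(1-\alpha)}2\norm{x-x^*}^2.
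\]
\end{lemma}

\begin{proof}
With $b=\max_if_i(x^*)$, we have $f_i((1-\alpha)x+\alpha x^*)\le(1-\alpha)f_i(x)+\alpha b$. Moreover, $S_{(1-\alpha)\tau}((1-\alpha)a+\alpha b\mathbf 1)=(1-\alpha)S_\tau(a)+\alpha b$. It remains to add the strong convexity inequality for $g$.
\end{proof}

Fix $\lambda\ge L/m$, $\tau>0$ and points $y,z\in\R^n$. The \emph{local problem} is
\begin{equation}\label{eq:local}
h_B=\min_{u\in B}h(u),\qquad h(u)=f_\tau(u)+\tfrac\lambda2\norm{u-y}^2,\qquad B=B(z,\eta),\qquad\eta^2=\frac{\tau}{2L}.
\end{equation}
A \emph{cut} for $f_i$ is a convex combination $\ell_i$ of tangent planes of $f_i$ at points of $B$. Since $B$ has diameter $2\eta$, every cut satisfies
\begin{equation}\label{eq:cut}
\ell_i\le f_i\ \text{ on }\R^n,\qquad f_i\le\ell_i+\tau\ \text{ on }B.
\end{equation}
For a family of cuts $\ell=(\ell_1,\dots,\ell_m)$, define the model and the dual value
\[
h_\ell(u)=g(u)+\tfrac\lambda2\norm{u-y}^2+S_\tau(\ell(u)),\qquad D(\ell)=\min_{u\in B}h_\ell(u).
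\]
Then $h_\ell\le h$ on $\R^n$, so $D(\ell)\le h_B$. With $\ell$ we associate a primal point, multipliers and a duality gap:
\[
x(\ell)=\arg\min_{u\in B}h_\ell(u),\qquad p(\ell)=\nabla S_\tau\big(\ell(x(\ell))\big),\qquad G(\ell)=h(x(\ell))-D(\ell).
\]
The vector $p(\ell)$ is a probability vector. Computing $x(\ell)$, $p(\ell)$ and $D(\ell)$ requires no evaluation.

The vector $p_i\nabla\ell_i$ plays the role of the $i$th correction term in the Dykstra algorithm. Its direction is stored in the cut and is updated one block at a time, whereas the weights $p_i$ are optimized jointly.

\subsection{Regularity of the dual function}

The next theorem says that a suitably sampled block update increases the dual value by a fixed fraction of the duality gap. The fraction does not depend on the gradients of the $f_i$ or on the angles between them.

\begin{theorem}\label{th:dual}
Let $\ell$ be a family of cuts, $x=x(\ell)$ and $p=p(\ell)$. Put
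\begin{equation}\label{eq:theta}
\theta_i=\frac1{1+2mp_i},\qquad\pi_i=\frac{1+2mp_i}{3m}.
\end{equation}
Let $\ell^{(i)}$ be obtained from $\ell$ by replacing $\ell_i$ with
\begin{equation}\label{eq:update}
(1-\theta_i)\ell_i+\theta_i\big(f_i(x)+\ip{\nabla f_i(x)}{\cdot-x}\big).
\end{equation}
Then $\pi$ is a probability vector and
\[
\sum_{i=1}^m\pi_iD(\ell^{(i)})\ge D(\ell)+\frac{G(\ell)}{12m}.
\]
\end{theorem}

\begin{proof}
Let $e_i=f_i(x)-\ell_i(x)$ and $b_i=\nabla f_i(x)-\nabla\ell_i$. By \eqref{eq:cut}, $0\le e_i\le\tau$. Since $f_i-\ell_i$ is nonnegative and $L$-smooth, $\norm{b_i}^2\le2Le_i$.

The gradient of $S_\tau(\ell(\cdot))$ at $x$ is $\sum_jp_j\nabla\ell_j$. Therefore $x$ also minimizes over $B$ the $\lambda$-strongly convex function $g+\frac\lambda2\norm{\cdot-y}^2+\sum_jp_j\ell_j$. Bounding $S_\tau$ from below by its tangent plane at $\ell(x)$, we get for every $u\in B$
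\[
h_{\ell^{(i)}}(u)\ge D(\ell)+\tfrac\lambda2\norm{u-x}^2+p_i\theta_i\big(e_i+\ip{b_i}{u-x}\big).
\]
We minimize the right side over $\R^n$ and use $L/\lambda\le m$ and $mp_i\theta_i\le\frac12$. This gives
\[
D(\ell^{(i)})-D(\ell)\ge p_i\theta_ie_i-\frac L\lambda p_i^2\theta_i^2e_i\ge\tfrac12p_i\theta_ie_i.
\]
Since $\pi_i\theta_i=1/(3m)$, the average increase is at least $\frac1{6m}\sum_ip_ie_i$. Finally, $e^t-1\le2t$ on $[0,1]$, so
\[
G(\ell)=\tau\log\sum_ip_ie^{e_i/\tau}\le\tau\sum_ip_i\big(e^{e_i/\tau}-1\big)\le2\sum_ip_ie_i.\qedhere
\]
\end{proof}

\section{Random coordinate descent}\label{sec:rcd}

Theorem~\ref{th:dual} suggests the following scheme for the local problem \eqref{eq:local}.
\[
\begin{cases}
\textbf{Local-RCD}(y,z,\tau):\\
\text{Let $\ell_i$ be the tangent plane of $f_i$ at $z$, for all $i\in[m]$.}\\
\text{For $t\ge0$ do:}\\
\quad\text{Compute $x=x(\ell)$ and $p=p(\ell)$.}\\
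\quad\text{If $m$ divides $t$, evaluate all $f_i(x)$, and return $x$ if }G(\ell)\le\frac\lambda{32}\norm{x-z}^2.\\
\quad\text{Draw $i$ with the probabilities \eqref{eq:theta} and update $\ell_i$ by \eqref{eq:update}.}
\end{cases}
\]

\begin{theorem}\label{th:rcd}
If $\lambda\ge L/m$, then Local-RCD stops after $\cO(m\log m)$ evaluations in expectation.
\end{theorem}

\begin{proof}
Consider the iteration without its stopping rule, and write $h_t,x_t,D_t,G_t$ for the model, primal point, dual value and gap at step $t$. Let $\hat x$ solve \eqref{eq:local} and put $\delta=\norm{\hat x-z}$. By the strong convexity of $h_t$,
\begin{equation}\label{eq:dist}
\tfrac\lambda2\norm{x_t-\hat x}^2\le h_t(\hat x)-D_t\le h_B-D_t\le G_t.
\end{equation}

We first bound the initial error. We have $h\le h_0+\frac L2\norm{\cdot-z}^2$. Evaluating this at $\hat x+s(x_0-\hat x)\in B$ with $s=1/(4m)$, and using \eqref{eq:dist}, we obtain
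\begin{align*}
h_B&\le(1-s)h_B+sD_0+L\delta^2+Ls^2\norm{x_0-\hat x}^2\\
&\le h_B-(s-2ms^2)(h_B-D_0)+L\delta^2.
\end{align*}
Hence $h_B-D_0\le8mL\delta^2\le8m^2\lambda\delta^2$.

Theorem~\ref{th:dual} and $G_t\ge h_B-D_t$ give $\E[h_B-D_t]\le e^{-t/(12m)}(h_B-D_0)$. Using Theorem~\ref{th:dual} again, together with $D_{t+1}\le h_B$, we get
\[
\E[G_t]\le12m\,\E[h_B-D_t]\le96m^3\lambda\delta^2e^{-t/(12m)}.
\]
If $\delta=0$, then $G_0=0$ and the method stops at once. Otherwise, the inequality $G_t\le\lambda\delta^2/128$ implies $\norm{x_t-z}\ge\delta/2$ by \eqref{eq:dist}, and hence it implies the stopping test. By Markov's inequality, the probability of continuing beyond step $jm$ is $\cO(m^3e^{-j/12})$. So the expected number of groups of $m$ steps is $\cO(\log m)$, and each group costs at most $2m$ evaluations.
\end{proof}

To minimize $h$ over the whole space, we move the ball until the returned point lies in its interior.
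\[
\begin{cases}
\textbf{Prox-RCD}(y,\tau):\\
\text{Set $z=y$ and repeat:}\\
\quad x=\text{Local-RCD}(y,z,\tau).\\
\quad\text{If $\norm{x-z}<\eta$, return $x$. Otherwise set $z=x$.}
\end{cases}
\]

\begin{lemma}\label{lem:prox}
Prox-RCD returns a point $x^+$ such that
\begin{equation}\label{eq:prox}
f_\tau(x^+)+\tfrac{3\lambda}8\norm{x^+-y}^2+\tfrac\lambda2\norm{u-x^+}^2\le f_\tau(u)+\tfrac\lambda2\norm{u-y}^2\qquad\forall u\in\R^n.
\end{equation}
It calls Local-RCD at most $2+3\norm{x^+-y}^2/\eta^2$ times. All its evaluations take place within distance $\norm{x^+-y}+\frac32\eta$ of $x^+$.
\end{lemma}

\begin{proof}
Let $x^\circ$ minimize $h$ over $\R^n$. Consider one call, with center $z$, output $x$ and final cuts $\ell$. By optimality, $\nu(z-x)\in\partial h_\ell(x)$ for some $\nu\ge0$, with $\nu=0$ if $\norm{x-z}<\eta$. Together with $h\ge h_\ell$ and the stopping test, this gives
\begin{equation}\label{eq:onecall}
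h(u)\ge h(x)-\tfrac\lambda{32}\norm{x-z}^2+\nu\ip{z-x}{u-x}+\tfrac\lambda2\norm{u-x}^2\qquad\forall u\in\R^n.
\end{equation}
Take $u=x^\circ$. There are two cases.
\begin{itemize}
\item[(a)] If $\nu\ip{z-x}{x^\circ-x}\ge0$, then \eqref{eq:onecall} gives $\norm{x-x^\circ}\le\eta/4$.
\item[(b)] Otherwise $\norm{x-z}=\eta$ and $\ip{z-x}{x^\circ-x}<0$, so $\norm{x-x^\circ}^2\le\norm{z-x^\circ}^2-\eta^2$.
\end{itemize}
Thus a call of type (a) occurs after at most $\norm{y-x^\circ}^2/\eta^2$ calls of type (b). If it is not the last call, the next one starts within $\eta/4$ of $x^\circ$. That call is again of type (a), moves by at most $\eta/2$, and is therefore the last. So there are at most $2+\norm{y-x^\circ}^2/\eta^2$ calls. The last one has $\nu=0$, whence $\norm{x^+-x^\circ}\le\eta/4$.

If there is only one call, then $z=y$ and \eqref{eq:onecall} implies \eqref{eq:prox}. Otherwise the first call moved by $\eta$, which in both cases forces $\norm{y-x^\circ}\ge3\eta/4$. Then $\norm{x^+-y}\ge\eta/2$. The error term in \eqref{eq:onecall} is therefore at most $\frac\lambda8\norm{x^+-y}^2$, which gives \eqref{eq:prox}. Also $\norm{y-x^\circ}\le\frac32\norm{x^+-y}$, which gives the bound on the number of calls.

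Finally, every center satisfies $\norm{z-x^\circ}\le\max\{\norm{y-x^\circ},\eta/4\}\le\norm{x^+-y}+\eta/4$, and every evaluation lies within $\eta$ of a center.
\end{proof}

\section{Random accelerated coordinate descent}\label{sec:acc}

Let $x^0$ satisfy $f(x^0)-f^*\le\Delta$, and let $0<\eps\le\Delta$. We put
\begin{equation}\label{eq:par}
J=\log\frac{3\Delta}\eps,\qquad\lambda=\max\Big\{1,\ \frac Lm,\ \Big(\frac{L\log m}J\Big)^{2/3}\Big\},\qquad\alpha=\frac1{2\sqrt\lambda},
\end{equation}
and consider the following scheme.
\[
\begin{cases}
\textbf{Annealed-RACD}(x^0,\Delta,\eps):\\
\text{Set $x^{-1}=x^0$, $\tau_0=\Delta/\log m$ and $K=\lceil J/\alpha\rceil$.}\\
\text{For $k=0,\dots,K-1$ do:}\\
\quad y^k=x^k+(1-\alpha)^2(x^k-x^{k-1}),\\
\quad\tau_{k+1}=(1-\alpha)\tau_k,\\
\quad x^{k+1}=\text{Prox-RCD}(y^k,\tau_{k+1}).
\end{cases}
\]
The accuracy guarantee below holds on every run. Only the number of evaluations is random.

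\begin{theorem}\label{th:main}
The iterates of Annealed-RACD satisfy $f(x^k)-f^*\le3\Delta(1-\alpha)^k$. In particular, $f(x^K)-f^*\le\eps$. The expected number of evaluations is
\[
\cO\Big(\big(mJ+\cN(\sqrt L\,J)\big)\log m\Big).
\]
If $L\ge1$, all evaluations take place in $B(x^*,14\sqrt\Delta)$.
\end{theorem}

\begin{proof}
Define $v^k$ by $x^k=(1-\alpha)x^{k-1}+\alpha v^k$, so that $v^0=x^0$. Let
\[
\Psi_k=f_{\tau_k}(x^k)-f^*+\tfrac18\norm{v^k-x^*}^2.
\]
Then $\Psi_k\ge f(x^k)-f^*\ge0$ and $\Psi_0\le\Delta+\tau_0\log m+\Delta/4\le3\Delta$.

For $u=(1-\alpha)x^k+\alpha x^*$, a direct calculation gives
\[
x^{k+1}-u=\alpha(v^{k+1}-x^*),\qquad y^k-u=\alpha\big((1-\alpha)(v^k-x^*)+\alpha(x^k-x^*)\big).
\]
We apply \eqref{eq:prox} at this point, and then Lemma~\ref{lem:homotopy}. Since $\lambda\alpha^2=\frac14$, we get
\begin{align*}
\Psi_{k+1}+\tfrac{3\lambda}8\norm{x^{k+1}-y^k}^2
&\le(1-\alpha)\big(f_{\tau_k}(x^k)-f^*\big)-\tfrac{\alpha(1-\alpha)}2\norm{x^k-x^*}^2\\
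&\quad+\tfrac{1-\alpha}8\norm{v^k-x^*}^2+\tfrac\alpha8\norm{x^k-x^*}^2\\
&\le(1-\alpha)\Psi_k,
\end{align*}
where the last step uses $\alpha\le\frac12$. This proves the rate.

Now divide the last inequality by $\tau_{k+1}=(1-\alpha)\tau_k$ and sum over $k$. The sum telescopes:
\begin{equation}\label{eq:budget}
\sum_{k}\frac{\norm{x^{k+1}-y^k}^2}{\tau_{k+1}}\le\frac8{3\lambda}\,\frac{\Psi_0}{\tau_0}\le\frac{8\log m}\lambda.
\end{equation}
The right side does not depend on the number of iterations. In iteration $k$ we have $\eta^2=\tau_{k+1}/(2L)$. So by Lemma~\ref{lem:prox} and \eqref{eq:budget}, the total number of calls to Local-RCD is at most
\begin{equation}\label{eq:calls}
2K+\frac{48L\log m}\lambda=\cO\Big(J+J\sqrt{L/m}+(LJ^2\log m)^{1/3}\Big).
\end{equation}
Conditionally on the past, each call costs $\cO(m\log m)$ evaluations in expectation, by Theorem~\ref{th:rcd}. This proves the complexity bound.

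Finally, $\norm{x^k-x^*}\le\sqrt{6\Delta}$ for all $k$, so $\norm{x^{k+1}-y^k}\le4\sqrt{6\Delta}$. If $L\ge1$, then $\eta\le\sqrt\Delta$. By Lemma~\ref{lem:prox}, all evaluations lie within $(5\sqrt6+\frac32)\sqrt\Delta\le14\sqrt\Delta$ of $x^*$.
\end{proof}

Applying the theorem to the $m+1$ functions $0,\Lambda c_1,\dots,\Lambda c_m$, and using Lemma~\ref{lem:pen}, we obtain linear convergence for \eqref{eq:main}.

\begin{corollary}\label{cor:S}
Consider a problem of class (S) that satisfies Slater's condition with constant $\Lambda$. Let $f$ be the function \eqref{eq:pen}, let $f(x^0)-g^*\le\Delta$ and $0<\eps\le\Delta$, and put $J=\log(3\Delta/\eps)$. Then Annealed-RACD finds an $\eps$-solution with
\[
\cO\Big(\big(mJ+\cN(\sqrt\kappa\,J)\big)\log m\Big)
\]
oracle calls in expectation.
\end{corollary}

\begin{remark}
The choice $\lambda=\max\{1,L/m\}$ does not require $\eps$. By \eqref{eq:calls}, it gives a single linearly convergent sequence that reaches any accuracy after
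\[
\cO\big(m^2\log^2m+(m+\sqrt{m\kappa})\,J\log m\big)
\]
oracle calls in expectation.
\end{remark}

The method also applies without strong convexity, and it needs no bound on the gradients.

\begin{corollary}\label{cor:max}
Let $F=\max_{i\in[m]}f_i$, with $f_i$ convex and $L$-smooth, have a minimizer of norm at most $R$, and let $0<\eps\le LR^2$. Then a point with $F(x)-\min F\le\eps$ can be found with $\cO\big(\cN(\sqrt{LR^2/\eps})\log m\big)$ evaluations in expectation.
\end{corollary}

\begin{proof}
Let $F_\sigma=F+\frac\sigma2\norm{\cdot}^2$, so that $\min F\le\min F_\sigma\le\min F+\sigma R^2/2$. We maintain a point with $F_\sigma(x)\le\min F+\sigma R^2$. For $\sigma=L$, the minimizer of $\max_i\{f_i(0)+\ip{\nabla f_i(0)}{x}\}+L\norm x^2$ has this property.

After $\sigma$ is halved, the current point has error at most $2R^2$ for the function $F_\sigma/\sigma$. Theorem~\ref{th:main}, with smoothness $L/\sigma$ and $J=\log12$, reduces this error to $R^2/2$ and restores the property. We stop when $\sigma R^2\le\eps$. The costs of the stages grow geometrically, so the last one dominates.
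\end{proof}

\section{Projection algorithms}\label{sec:proj}

We now return to the setting of the Dykstra algorithm, where only projections are available. In this section $f=g+\Lambda\max_i\dist(\cdot,X_i)$.

\begin{theorem}\label{th:P}
Consider a problem of class (P) that satisfies Slater's condition with constant $\Lambda$, and let $0<\eps\le\Lambda^2/2$. Then a point with $f(x)-g^*\le\eps$, and hence an $\eps$-solution, can be found with $\cO\big(\cN(\Lambda/\sqrt\eps)\log m\big)$ projections in expectation.
\end{theorem}

\begin{proof}
We start from $x^0=\arg\min g$. The penalty term is $\Lambda$-Lipschitz, so
\[
f(x^0)-g^*\le\Lambda\norm{x^0-x^*}-\tfrac12\norm{x^0-x^*}^2\le\Lambda^2/2.
\]
Suppose that the current point has error at most $\Delta$. Put $L=2\Lambda^2/\Delta$ and
\[
f_i(x)=\min_u\Big\{\Lambda\dist(u,X_i)+\tfrac L2\norm{u-x}^2\Big\}.
\]
This function is convex and $L$-smooth. With $d=\dist(x,X_i)$, it equals $Ld^2/2$ for $d\le\Lambda/L$ and $\Lambda d-\Lambda^2/(2L)$ otherwise. So one projection gives its value and its gradient.

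The function $\tilde f=g+\max_if_i$ satisfies $f-\Delta/4\le\tilde f\le f$. Theorem~\ref{th:main}, with $J=\log15$, reduces the error for $\tilde f$ from $5\Delta/4$ to $\Delta/4$. The error for $f$ is then at most $\Delta/2$. This stage costs $\cO(\cN(\sqrt L)\log m)$ projections. Since $L$ doubles at each stage and stays between $4$ and $2\Lambda^2/\eps$, the result follows.
\end{proof}

Corollary~\ref{cor:S} does not apply directly to the class (R), because a projection reveals nothing about the boundary at an interior point. We overcome this by shifting the queries outwards along an approximate normal. The resulting error is of third order, so the normals need to be refreshed only rarely. Define
\[
\chi=17+3\sqrt{\Lambda/r},\qquad\delta_0=\min\Big\{\frac r2,\ \frac{\rho^2}{8\Lambda\chi^3}\Big\}.
\]

\begin{theorem}\label{th:R}
Consider a problem of class (R) that satisfies Slater's condition with known $\bar x$, $r$ and $\Lambda$. Suppose that $f(x^0)-g^*\le\Delta\le\delta_0^2/8$. Let $0<\eps\le\Delta$ and $J=\log(3\Delta/\eps)$. Then an $\eps$-solution can be found with
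\[
\cO\Big(\big(mJ+\cN(\sqrt\kappa\,J)\big)\log m\Big)
\]
projections in expectation. A starting point for $\Delta=\delta_0^2/8$ is provided by Theorem~\ref{th:P} with $\cO\big(\cN(\kappa^2\chi^3)\log m\big)$ projections in expectation.
\end{theorem}

\begin{proof}
The last claim holds because $\Lambda/\delta_0=\cO(\kappa^2\chi^3)$.

We have $X_i=Y_i+B(0,\rho)$, where $Y_i=\{y:B(y,\rho)\subseteq X_i\}$ is closed and convex. Let
\[
d_i(x)=\min_u\Big\{\dist(u,Y_i)+\tfrac1{2\rho}\norm{u-x}^2\Big\}-\frac\rho2.
\]
The function $d_i$ is convex, $1$-Lipschitz and $(1/\rho)$-smooth, and $(d_i)_+=\dist(\cdot,X_i)$. At a point outside $X_i$, its gradient is a unit vector, and one projection gives both the value and the gradient.

We work in stages. We maintain a set $I\subseteq[m]$, initially $[m]$, such that $x^*$ is interior to $X_i$ for every $i\notin I$. Let $f_I$ be the penalty function that uses only the sets in $I$. It agrees with $f$ near $x^*$, so it is minimized at $x^*$, and $f_I\ge g^*+\frac12\norm{\cdot-x^*}^2$.

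A stage starts from a point $\tilde x$ with $f_I(\tilde x)-g^*\le\Delta$. Put $\delta=\sqrt{2\Delta}\le\delta_0/2$, so that $\norm{\tilde x-x^*}\le\delta$. Let $s=\chi\delta$ and
\[
x'=\tilde x+\frac{2\delta}r(\tilde x-\bar x).
\]
Since $\norm{\bar x-x^*}\le\sqrt{2\Lambda r}$ and $2\delta<r$, we have $\norm{x'-\tilde x}\le s-16\delta$, and hence $\norm{x'-x^*}\le s$.

We project $x'$ onto every $X_i$ with $i\in I$. If $x'\in X_i$, then by convexity $X_i$ contains the ball around $\tilde x$ of radius $2\delta r/(r+2\delta)>\delta$. In this case we remove $i$ from $I$. For the remaining indices we put $\nu_i=\nabla d_i(x')$ and define
\[
\tilde c_i(x)=d_i(x+s\nu_i)-s,\qquad\tilde f=g+\Lambda\max\{0,\ \tilde c_i:\ i\in I\}.
\]

We compare $\tilde f$ with $f_I$. Since $d_i$ is $1$-Lipschitz, $\tilde c_i\le d_i$, so $\tilde f\le f_I$. If $x\notin X_i$, convexity and smoothness give
\[
\tilde c_i(x)\ge d_i(x)-\tfrac s2\norm{\nabla d_i(x)-\nu_i}^2\ge d_i(x)-\frac s{\rho^2}\big(\norm{x-x^*}^2+s^2\big).
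\]
By the choice of $\delta_0$, we have $\Lambda s/\rho^2\le\frac14$ and $E:=\Lambda s^3/\rho^2\le\Delta\delta/(4\delta_0)$. Therefore
\begin{equation}\label{eq:sandwich}
\tfrac12(f_I-g^*)-E\le\tilde f-g^*\le f_I-g^*\qquad\text{on }\R^n.
\end{equation}
In particular, $g^*-E\le\min\tilde f\le g^*$, and the error of $\tilde x$ for $\tilde f$ is at most $2\Delta$.

Put $\Delta^+=\max\{\eps,\Delta\delta/\delta_0\}$. We run Annealed-RACD$(\tilde x,2\Delta,\Delta^+/4)$ on $\tilde f$ with $L=\kappa$, adding zero functions so that there are $m+1$ in total. By \eqref{eq:sandwich}, its output satisfies $f_I-g^*\le2(\Delta^+/4+E)\le\Delta^+$.

We must check that this run can be carried out with projections. By Theorem~\ref{th:main}, every evaluation point $x$ is within $14\delta$ of the minimizer of $\tilde f$, which is within $2\delta$ of $\tilde x$. Hence $\norm{x-x'}\le s$, and
\[
d_i(x+s\nu_i)\ge d_i(x')+\ip{\nu_i}{x-x'}+s>0.
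\]
So $x+s\nu_i\notin X_i$, and one projection evaluates $\tilde c_i$ at $x$.

Except in the last stage, $\log(\Delta/\Delta^+)=\log(\delta_0/\delta)\ge\log2$, and this quantity is multiplied by $3/2$ from one stage to the next. The values $J'=\log(24\Delta/\Delta^+)$ used in the stages therefore satisfy $\sum J'=\cO(J)$ and $\sum(J')^{2/3}=\cO(J^{2/3})$. Summing the bounds of Theorem~\ref{th:main} completes the proof.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

In this section an algorithm may choose its indices and its query points in any randomized and adaptive way, and the query points need not be bounded. The algorithm knows $g$, the Slater data $\bar x,r,\Lambda$, and all the other parameters.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. In each of the cases below, if the dimension is sufficiently large in terms of the parameters, then every algorithm that makes at most $N$ oracle calls fails with probability at least $\frac12$ to return an $\eps$-solution on some instance of \eqref{eq:bap} that satisfies Slater's condition with constant $\Lambda$.
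\begin{enumerate}
\item[$(i)$] The class is (P), $T=\Lambda/\sqrt\eps\ge200$, and $N\le c\,(mT^{2/3}+\sqrt m\,T)$.
\item[$(ii)$] The class is (P), $T=\Lambda/\sqrt\eps\ge200$, the algorithm draws each index uniformly and independently of the past, and $N\le c\,mT$.
\item[$(iii)$] The class is (S) or (R), with $\kappa\ge1$, and the algorithm is given a feasible point $x^0$ with $g(x^0)-g^*\le\Delta$. In the class (R), $\Delta\le\rho^2/(8m^2)$. Moreover, $J=\log(3\Delta/\eps)\ge32$, $T=\sqrt\kappa\,J$, and
\[
N\le c\,\Big(mT^{2/3}+\sqrt m\,T+\frac{mJ}{\log m}\Big).
\]
\end{enumerate}
\end{theorem}

By Markov's inequality, the same bounds hold, with a smaller constant, for the expected cost of algorithms that always succeed. Hence Corollary~\ref{cor:S} and Theorem~\ref{th:P} are optimal within a factor $\cO(\log^2m)$, and so is the main phase of Theorem~\ref{th:R} for all sufficiently small $\Delta$. Part $(i)$ also shows that no method has a dimension-free linear rate on general convex sets.

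\subsection{A hidden chain}

Fix an integer $k\ge1$ and put $q=\min\{m,2k\}$. Partition $[m]$ into $q$ groups, each of size at least $\lfloor m/q\rfloor$. The hard instances consist of $k$ \emph{links}, and link $j$ is placed in the set with index $a_j$, called its \emph{owner}.

We draw $a_j$ uniformly from the indices outside the groups of the previous $\lfloor q/2\rfloor$ owners, or of all the previous owners if there are fewer. There are always at least $m/4$ choices, and consecutive owners are different. Moreover, each group contains at most one index that owns links. Indeed, if $q=2k$ all owners lie in different groups, and if $q=m$ the groups are singletons. For part $(ii)$ we instead let the owners alternate between $1$ and $2$.

Let $u_0\in\R^n$ be a fixed unit vector. Independently of the owners, let $u_1,\dots,u_k$ be a uniformly random orthonormal family in $u_0^\perp$. We write $s_j=s_j(x)=\ip{u_j}x$, and denote by $P$ the orthogonal projection onto the span of the $u_j$ with $j>k/2$.

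The variables of the instances are pairs $(x,t)$, where $x\in\R^n$ and $t$ is a slack. From now on, $x^*$ denotes the $x$-part of the solution. The instances depend on a small parameter $\omega>0$ and will have the following properties.
\begin{itemize}
\item[(H1)] The data given to the algorithm are not random. The description of a set depends on the random choices only through its own links, and link $j$ involves only $u_{j-1}$ and $u_j$.
\item[(H2)] Delete some links from a set and call the oracle for the modified set. Let $z$ be the $x$-part of the query for a gradient oracle, and of the answer for a projection oracle. If $|s_{j-1}(z)-s_j(z)|\le2\omega\norm z$ for all deleted links $j$, then the answer is also correct for the original set.
\end{itemize}

\begin{lemma}\label{lem:hide}
Assume (H1) and (H2). Suppose that all the instances satisfy $\norm{x^*}\le b$ and $\norm{Px^*}\ge\sigma>0$, and that $\sqrt k\,\omega\le\sigma/(4b)$. If $N\le mk/256$ and $n\ge k+4k(N+1)/\omega^2$, then with probability at least $\frac12$ the $x$-part $\hat x$ of the output satisfies $\norm{\hat x-x^*}\ge\sigma/2$.
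\end{lemma}

\begin{proof}
We run the algorithm against a simulated oracle, which keeps a counter $j$, initially $0$. When it is called with index $i$, it first increases $j$ by one if $j<k$ and $i=a_{j+1}$. It then answers as if all the links after link $j$ were deleted.

After the counter is updated, the index $i$ does not own link $j+1$, because consecutive owners differ. So the links deleted from $X_i$ involve only the vectors $u_l$ with $l>j$. By (H2), the answer is correct if
\begin{equation}\label{eq:small}
|\ip{u_l}z|\le\omega\norm z\qquad\text{for all }l>j.
\end{equation}
Condition on the owners and on the random choices of the algorithm. The event that the counter equals $j$ after a given call is determined by $u_1,\dots,u_j$, and so is the vector $z$ on this event. Given these vectors, each $u_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. By Chebyshev's inequality, \eqref{eq:small} fails with probability at most $k/((n-k)\omega^2)$. The same holds for $z=\hat x$ and the final counter. So with probability at least $\frac34$, the simulated run coincides with the true run and $\hat x$ satisfies \eqref{eq:small}.

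Next we bound the final counter. Call link $j$ \emph{fast} if the counter goes from $j-1$ to $j$ within $m/64$ calls. Until the index $a_j$ is hit, the simulated answers do not depend on $a_j$, which is uniform on at least $m/4$ indices. So link $j$ is fast with probability at most $\frac1{16}$. In part $(ii)$ this probability is at most $\frac1{64}$, because the queried indices are uniform. By Markov's inequality, with probability at least $\frac34$ fewer than $k/4$ links are fast. At most $64N/m\le k/4$ other links can be reached. The final counter is then at most $k/2$.

Both events hold with probability at least $\frac12$, and then $\norm{P\hat x}\le\sqrt k\,\omega\norm{\hat x}$. Since $\sigma\le b$, we obtain
\[
\sigma\le\norm{\hat x-x^*}+\sqrt k\,\omega\big(b+\norm{\hat x-x^*}\big)\le\tfrac54\norm{\hat x-x^*}+\tfrac\sigma4.\qedhere
\]
\end{proof}

By averaging, the conclusion of the lemma holds for some fixed instance. It therefore suffices to construct instances with $\sigma^2/8>\eps$ and with $k$ as large as required.

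\subsection{General sets}

\begin{proof}[Proof of Theorem~\ref{th:lower}$(i)$ and $(ii)$]
Let $M=\min\{m,k\}$ in part $(i)$ and $M=2$ in part $(ii)$, so that at most $M$ indices own links. Put $w=\Lambda/6$ and $\gamma=w/\sqrt{kM}$. In $\R^n\times\R$ take $v=(\gamma u_0,-w)$ and
\[
X_i=\Big\{(x,t):\ \norm x\le w,\ \Big(\sum_{j:\,a_j=i}(s_{j-1}-s_j-2\omega w)_+^2\Big)^{1/2}\le t\Big\}.
\]
These sets are closed and convex, and (H1) is clear. Deleting links enlarges a set. Under the assumption in (H2), the deleted terms vanish at the returned point, because $\norm z\le w$. That point then lies in $X_i$ and is the true projection. So (H2) holds.

The links of one set involve disjoint pairs of coordinates, so the square root is at most $\sqrt2\norm x$. Thus all the sets contain the ball of radius $r=w/3$ around $\bar x=(0,w)$. Since $g(\bar x)\le\frac52w^2$ and $g^*\ge\frac12w^2$, Slater's condition holds with constant $6w=\Lambda$.

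For a feasible point $(x,t)$, the sum of all the squared link terms is at most $Mt^2$. By the Cauchy--Schwarz inequality, $s_0-s_j\le t\sqrt{kM}+2k\omega w$ for every $j$. Hence
\[
g(x,t)-g(0,0)\ge-\gamma s_0+wt\ge-\gamma(s_j+2k\omega w).
\]
At the feasible point $x=\frac\gamma{k+1}\sum_{j=0}^ku_j$, $t=0$, the left side equals $-\gamma^2/(2k+2)$. So for small $\omega$ the solution satisfies $s_j\ge\gamma/(5k)$ for all $j$.

We may thus apply Lemma~\ref{lem:hide} with $b=w$ and
\[
\sigma^2=\frac{\gamma^2}{50k}=\frac{\Lambda^2}{1800\,k^2M}.
\]
The condition $\sigma^2/8>\eps$ becomes $k\sqrt M<T/120$. With $T'=T/121$, it holds for $k=\lfloor\max\{(T')^{2/3},T'/\sqrt m\}\rfloor$ in part $(i)$, and for $k=\lfloor T'/\sqrt2\rfloor$ in part $(ii)$. In both cases $k\ge1$, and $mk/256$ has the required order.
\end{proof}

\subsection{Smooth sets}

To obtain the correct dependence on $J$, we give every group its own slack variable. This keeps the multipliers of all the owners comparable, although the links act at very different scales.

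\begin{proof}[Proof of Theorem~\ref{th:lower}$(iii)$]
Let $\Lambda=\kappa\rho$ and $\Delta\le\rho^2/(8m^2)$. We construct instances that belong both to (R) and to (S) with $L_c=1/\rho$. This covers all parameters $(L_c,\Lambda,\Delta)$ of the class (S) as well. Indeed, apply the construction with radius $\beta/L_c$ and Slater constant $\beta\Lambda$ for a large $\beta$, and multiply all the constraints by $\beta$.

\medskip\noindent\emph{The instances.}
Put $w=\Lambda/(2q)\ge\rho/(2m)$. The slack $t\in\R^q$ has one coordinate $t_\Gamma$ for each group $\Gamma$. Let $v=(\gamma u_0,-w\mathbf 1)$, where $\gamma>0$ is chosen below. Define $\xi(x)=\sqrt{1+\norm x^2}$ and $\psi_j=s_{j-1}-s_j-3\omega\xi$. For $i\in\Gamma$ let
\[
c_i(x,t)=\phi_i(x)-t_\Gamma,\qquad\phi_i(x)=\frac1{8\rho}\Big(\sum_{j:\,a_j=i}(\psi_j(x))_+^2+5k\omega\norm x^2\Big).
\]
The function $(\psi_j)_+^2$ has a locally Lipschitz gradient. Almost everywhere, its Hessian is
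\[
2\cdot\mathbf 1_{\{\psi_j>0\}}\nabla\psi_j\nabla\psi_j^T-6\omega(\psi_j)_+\nabla^2\xi.
\]
The second term has norm at most $10\omega$, because $\norm{\nabla^2\xi}\le1/\xi$ and $(\psi_j)_+\le\sqrt2\,\xi$. Hence $\phi_i$ is convex, and it stays convex when links are deleted. The vectors $u_{j-1}-u_j$ of one set are orthogonal, so the first terms add up to a matrix of norm at most $2(\sqrt2+3\omega\sqrt k)^2$. Hence $\phi_i$ is $(1/\rho)$-smooth for small $\omega$.

At each point of its graph, the epigraph of $\phi_i$ contains a tangent paraboloid with Hessian $I/\rho$, and therefore the tangent ball of radius $\rho$. So $X_i=\{c_i\le0\}$ is a union of balls of radius $\rho$.

Property (H1) is clear. Under the assumption in (H2), the deleted terms vanish near $z$. The value and the gradient are then correct. So is the projection, because deleting links enlarges the set.

\medskip\noindent\emph{The reduced problem.}
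The point $x^0=(0,0)$ is feasible. For a given $x$, the best slack is $t_\Gamma(x)=\max_{i\in\Gamma}\phi_i(x)\ge0$. Thus $x^*$ minimizes
\[
\Phi_\omega(x)=\tfrac12\norm x^2-\gamma s_0+\sum_\Gamma\Big(w\,t_\Gamma(x)+\tfrac12t_\Gamma(x)^2\Big),
\]
and $g(x^0)-g^*=-\min\Phi_\omega$. Since $\Phi_\omega(x^*)\le0$, we have $\norm{x^*}\le2\gamma$. On the ball of radius $2\gamma$, $\Phi_\omega$ converges to $\Phi_0$ as $\omega\to0$, uniformly in $n$ and in the random choices. By strong convexity, the minimizers converge uniformly as well. So we first analyze the case $\omega=0$.

Each group contains at most one owner. With $\mu=w/(4\rho)=\kappa/(8q)$, we therefore have
\[
\Phi_0=Q+\tfrac12\sum_\Gamma t_\Gamma^2,\qquad Q(x)=\tfrac12\norm x^2-\gamma s_0+\frac\mu2\sum_{j=1}^k(s_{j-1}-s_j)_+^2.
\]
The value $\min Q$ is a negative multiple of $\gamma^2$ that does not depend on the random choices. We choose $\gamma$ so that $\min Q=-\Delta/2$. Evaluating $Q$ at $\gamma u_0/(1+\mu)$ gives $\gamma^2\le(1+\mu)\Delta\le2\kappa\Delta\le w^2$. Consequently,
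\begin{equation}\label{eq:slack}
Q(x)\le0\quad\Longrightarrow\quad w\,t_\Gamma(x)\le\gamma s_0-\tfrac12\norm x^2\le w^2\quad\text{for all }\Gamma.
\end{equation}
If $x_Q$ minimizes $Q$, then \eqref{eq:slack} and $t_\Gamma(x_Q/2)=t_\Gamma(x_Q)/4$ give $\Phi_0(x_Q/2)\le Q(x_Q)/2$. Hence
\begin{equation}\label{eq:gap}
-\Delta/2\le\min\Phi_0\le-\Delta/4.
\end{equation}

\medskip\noindent\emph{The solution decays slowly.}
Let $s_j$ now denote the coordinates of the minimizer of $\Phi_0$. Stationarity reads $s_j=F_j-F_{j+1}$ for $0\le j\le k$, where
\[
F_0=\gamma,\qquad F_{k+1}=0,\qquad F_j=\mu_j(s_{j-1}-s_j)_+\quad(1\le j\le k).
\]
Here $\mu_j=(w+t_\Gamma)/(4\rho)$ for the group $\Gamma$ of $a_j$, and $\mu_j\in[\mu,2\mu]$ by \eqref{eq:slack}. Thus $F_j=\sum_{l\ge j}s_l\ge0$ for all $j$.

If $s_k=0$, backward induction gives $s_j=0$ for all $j$, which contradicts $F_0>0$. So $s_k>0$, and backward induction gives $s_{j-1}=s_j+F_j/\mu_j>s_j$. The ratios $\zeta_j=F_j/s_j$ satisfy
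\[
\zeta_k=1,\qquad\zeta_{j-1}=1+\frac{\zeta_j}{1+\zeta_j/\mu_j}.
\]
Let $Z=1+\sqrt{2\mu}$. Since $2\mu\le Z(Z-1)$, induction gives $\zeta_j\le Z$ for all $j$. Therefore
\[
\frac{s_{j-1}}{s_j}\le1+\frac Z\mu\le e^\theta,\qquad\text{where }\theta=2\log(1+\mu^{-1/2}).
\]
By \eqref{eq:gap}, $\gamma s_0\ge\Delta/4$. Also $\gamma=\sum_js_j\le2ks_0$. So $s_0^2\ge\Delta/(8k)$, and
\[
\norm{Px^*}^2\ge\frac k2\,e^{-2k\theta}s_0^2\ge\frac\Delta{16}\,e^{-2k\theta}.
\]

\medskip\noindent\emph{Conclusion.}
For small $\omega>0$ we have $g(x^0)-g^*\le\Delta$ and $\norm{Px^*}^2\ge\sigma^2:=\Delta e^{-2k\theta}/20$.

Let $r=\min\{\rho,w\}\ge\rho/(2m)$ and $\bar x=(0,r\mathbf 1)$. Since $\phi_i$ and $\nabla\phi_i$ vanish at $0$, we have $c_i(\bar x)=-r$ and $B(\bar x,r)\subseteq X_i$. Moreover, $\Delta\le\Lambda r/4$, so $g(\bar x)-g^*\le\Delta+\frac32qwr\le\Lambda r$. Thus Slater's condition holds in both classes.

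We apply Lemma~\ref{lem:hide} with $b=2\gamma$. The condition $\sigma^2/8>\eps$ becomes $2k\theta<J-\log480$, which holds if $k\theta\le J/4$. Since $\mu=\kappa/(8q)$ and $\kappa\ge1$,
\[
\theta\le\min\Big\{8\sqrt{\min\{m,k\}/\kappa},\ \log(16m)\Big\}.
\]
We may therefore take
\[
k=\Big\lfloor\max\Big\{\Big(\frac T{32}\Big)^{2/3},\ \frac T{32\sqrt m},\ \frac J{4\log(16m)}\Big\}\Big\rfloor\ge1,
\]
and $mk/256$ has the required order.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, \emph{Journal of Machine Learning Research} 18, 2018.

\bibitem{BD} J.P. Boyle and R.L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in \emph{Advances in Order Restricted Statistical Inference}, Lecture Notes in Statistics 37, Springer, 28--47, 1986.

\bibitem{CJJS21} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, \emph{Conference on Learning Theory}, 2021.

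\bibitem{CJJS24} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2024.

\bibitem{DH} F. Deutsch and H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case, \emph{Numerical Functional Analysis and Optimization} 15, 1994.

\bibitem{FR} O. Fercoq and P. Richt\'arik, Accelerated, parallel, and proximal coordinate descent, \emph{SIAM Journal on Optimization} 25, 2015.

\bibitem{LZ} G. Lan and Y. Zhou, An optimal randomized incremental gradient method, \emph{Mathematical Programming} 171, 2018.

\bibitem{LMH} H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Mai} J. Mairal, Incremental majorization-minimization optimization with application to large-scale machine learning, \emph{SIAM Journal on Optimization} 25, 2015.

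\bibitem{MS} R.D.C. Monteiro and B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, \emph{SIAM Journal on Optimization} 23, 2013.

\bibitem{NF} I. Necoara and O. Fercoq, Linear convergence of dual coordinate descent on non-polyhedral convex problems, arXiv:1911.06014, 2019. Journal version in \emph{Mathematics of Operations Research}, doi:10.1287/moor.2021.1222.

\bibitem{NFerr} I. Necoara and O. Fercoq, Erratum to: Linear convergence of dual coordinate descent on nonpolyhedral convex problems, \emph{Mathematics of Operations Research} 50(3), 1935--1938, 2025.

\bibitem{Nes04} Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\bibitem{Nes05} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Mathematical Programming} 103, 2005.

\bibitem{Pang} C.H.J. Pang, The supporting halfspace--quadratic programming strategy for the dual of the best approximation problem, \emph{SIAM Journal on Optimization} 26, 2016.

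\bibitem{SSZ} S. Shalev-Shwartz and T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, \emph{Journal of Machine Learning Research} 14, 2013.

\bibitem{TFC} Q. Tran-Dinh, O. Fercoq and V. Cevher, A smooth primal-dual optimization framework for nonsmooth composite convex minimization, \emph{SIAM Journal on Optimization} 28, 2018.

\bibitem{WP} X. Wang and T.K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm, arXiv:2301.03026, 2023.

\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{ZL} Z. Zhang and G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization, arXiv preprint, 2022.

\end{thebibliography}

\end{document}
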